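# Linear Identities among Higher-order Derivatives of Weighted Finite-state Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The moments of a weighted finite-state machine are obtained by differentiating its normalization constant. A machine with $N$ states has $\binom{N^2+m-1}{m}$ distinct derivatives of order $m$. We ask how many of them are linearly independent when all $N^2$ transition weights are free. Up to order three, all of them are. At order four there is an identity with eight terms, and we prove that it generates every linear identity with constant coefficients, of every order. The number of independent derivatives is therefore a polynomial in $m$ of degree $2N-2$ rather than $N^2-1$.

We then count the multiplications needed to obtain all derivatives up to order $m$ from the Kleene closure, when linear combinations with constant coefficients are free. As $N+m\to\infty$, the minimum is asymptotically equal to the number of independent derivatives. Finally, we compute any single derivative of order $m$ with $\mathcal O(4^NN^3m^2)$ exact arithmetic operations.

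## 1 Introduction

Weighted finite-state machines (WFSMs) underlie models of speech (Mohri et al., 2002) and sequence labeling (Lafferty et al., 2001). Much of inference in these models amounts to differentiating the normalization constant $Z$. The gradient gives expected counts, and the Hessian gives covariances (Li and Eisner, 2009). Inference with generating functions can call for orders in the hundreds (Zaiser et al., 2023).

Zmigrod et al. (2021) give a formula for the derivatives of every order of a cyclic WFSM. Their Hessian algorithm is optimal because its running time matches the number of entries it writes. This paper asks whether the entries of a derivative tensor are redundant: *which linear relations hold among the derivatives of $Z$, whatever the weights?* Two kinds are obvious, since neither the order of differentiation nor the symbol on a transition matters. For dense machines, we show that there is exactly one more kind. It first appears at order four, so the gradient and Hessian give no sign of it. We have not found this question in the literature.

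The closest earlier result is due to Raz and Spieker (1995). They use hook characters to find the rank of the matrix that records which pairs of bipartite perfect matchings form a Hamiltonian cycle. This is essentially our dimension count for transitions with distinct sources and distinct targets. Our classification also builds on the invariant ideals of De Concini et al. (1980). It covers repeated states, holds for every fixed choice of nonzero start and end weights, and reduces all identities to one local rule.

We give two algorithmic results. First, we determine the asymptotic number of multiplications needed for all derivatives up to order $m$, when linear combinations are free. For fixed $m$ and large $N$, it is a fraction $\binom{2m-2}{m-1}/m!$ of the number of distinct outputs. Even a dynamic program that exploits both obvious symmetries spends at least one multiplication per distinct output. Second, we compute a single derivative with $\mathcal O(4^NN^3m^2)$ operations. The formula of Zmigrod et al. (2021) takes $\mathcal O(m\,m!)$, and low-rank methods (Barvinok, 1996) take a power of $m$ whose exponent grows with $N$.

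## 2 Weighted Finite-State Machines

We fix notation and recall the known formula for the derivatives.

**Definition 1.** A **WFSM** with $N$ states and an alphabet of size $A$ has a matrix $\mathbf W^{(a)}\in\mathbb R_{\ge0}^{N\times N}$ for each symbol $a$ and for $\varepsilon$. It also has nonzero start and end vectors $\boldsymbol\alpha,\boldsymbol\omega\in\mathbb R^N_{\ge0}$. We assume that $\mathbf W=\sum_a\mathbf W^{(a)}$ has spectral radius below 1. The **Kleene closure** and the **normalization constant** are
$$\mathbf W^\star=(\mathbf I-\mathbf W)^{-1},\qquad Z=\boldsymbol\alpha^\top\mathbf W^\star\boldsymbol\omega .$$

Since $Z$ depends on the symbol matrices only through their sum, we drop the symbols and write $\partial_{ij}=\partial/\partial W_{ij}$. We also write
$$\mathbf M=(\mathbf W^\star)^\top,\qquad \mathbf s=\mathbf M\boldsymbol\alpha,\qquad \mathbf e=\mathbf W^\star\boldsymbol\omega .$$

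**Theorem 1** (Theorem 2, Zmigrod et al., 2021). *For $m\ge1$,*
$$\partial_{i_1j_1}\cdots\partial_{i_mj_m}Z=\sum_{\pi\in S_m}s_{i_{\pi(1)}}W^\star_{j_{\pi(1)}i_{\pi(2)}}\cdots W^\star_{j_{\pi(m-1)}i_{\pi(m)}}e_{j_{\pi(m)}} .$$

A derivative is specified by a count matrix $\mathbf K\in\mathbb N^{N\times N}$, through $\partial^{\mathbf K}=\prod_{i,j}\partial_{ij}^{K_{ij}}$. Its **margins** are the row sums $\mathbf r$ and column sums $\mathbf c$ of $\mathbf K$. Its **sources** are the states with $r_i>0$, and its **targets** are those with $c_j>0$.

**Definition 2.** Let $R$ be the ring of real polynomials in $N^2$ variables $x_{ij}$. For $f\in R$, let $f(\partial)$ be the result of substituting $\partial_{ij}$ for $x_{ij}$. We call $f$ a **linear identity** of a function $F$ if $f(\partial)F=0$ at every $\mathbf W$ with positive entries and spectral radius below 1.

The vectors $\boldsymbol\alpha,\boldsymbol\omega$ are fixed, and the coefficients of $f$ may depend on them. Differentiating an identity gives another one, so the identities of $F$ form an ideal of $R$.

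**Dense versus Sparse Machines.** Like Zmigrod et al. (2021), we treat every entry of $\mathbf W$ as a free weight. Our identities remain true when some weights are zero. However, a family of machines with a fixed sparsity pattern or tied weights may satisfy further identities. Our completeness theorem and lower bound concern the dense case.

## 3 Identities of Order Four (and Beyond)

In this section, we exhibit an identity among fourth derivatives and show that it generates all others.

### 3.1 An Eight-Term Identity

It is convenient to view $Z$ as a directional derivative of a more symmetric function. Define
$$L=-\log\det(\mathbf I-\mathbf W),\qquad D=\sum_{i,j}\omega_i\alpha_j\,\partial_{ij}.$$

**Lemma 1.** *We have $DL=Z$, $DM_{ij}=s_ie_j$ and $DZ=Z^2$. Moreover, for $d\ge 1$,*
$$\partial_{i_1j_1}\cdots\partial_{i_dj_d}L=\sum_{\gamma}\prod_{t=1}^dM_{i_{\gamma(t)}j_t},\tag{1}$$
*where $\gamma$ ranges over the $d$-cycles in $S_d$.*

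*Proof.* The rules for differentiating a determinant and an inverse give $\partial_{ij}L=M_{ij}$ and $\partial_{ij}M_{ab}=M_{aj}M_{ib}$. The first three claims follow. Equation (1) follows by induction, because differentiating the $t$-th factor inserts the new index into the cycle just after $t$. ∎

Fix states $i_1,\dots,i_4,j_1,\dots,j_4$, not necessarily distinct, and write $[abcd]=x_{i_1j_a}x_{i_2j_b}x_{i_3j_c}x_{i_4j_d}$. The corresponding **eight-term polynomial** is
$$[1234]+[2143]+[3412]+[4321]-[1342]-[2431]-[3124]-[4213].\tag{2}$$

**Theorem 2.** *Every eight-term polynomial is a linear identity of $L$, and of $\varphi(Z)$ for every smooth $\varphi:(0,\infty)\to\mathbb R$. In particular, it is a linear identity of $Z$ and of $\log Z$.*

*Proof.* The four positive terms of (2) form the Klein subgroup $V$ of $S_4$. The four negative terms form its coset by the even permutation $1342$.

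Put $g(\rho)=\prod_tM_{i_{\rho(t)}j_t}$. By (1), for any $\sigma\in S_4$,
$$\sum_{\pi\in\sigma V}[\pi](\partial)L=\sum_{\gamma}\sum_{v\in V}g(\gamma v\sigma^{-1}).$$
Conjugation permutes the three odd cosets of $V$ transitively, so each contains two of the six 4-cycles. Hence $\gamma v$ runs twice over the odd permutations. For even $\sigma$, so does $\gamma v\sigma^{-1}$. The two halves of (2) therefore agree on $L$.

The operator $D$ commutes with every $\partial_{ij}$, and $D^kL=(k-1)!\,Z^k$ by Lemma 1. Thus (2) annihilates every polynomial in $Z$. Finally, the fourth derivatives of $\varphi(Z)$ at a point are unchanged if we replace $\varphi$ by its Taylor polynomial of degree four there. ∎

One special case is worth recording. If $i_1=i_2=a$ and $i_3=i_4=b$, then (2) factors as
$$2\,(x_{aj_1}x_{bj_4}-x_{aj_4}x_{bj_1})(x_{aj_2}x_{bj_3}-x_{aj_3}x_{bj_2}).\tag{3}$$
For example, every WFSM with at least two states satisfies $(\partial_{11}\partial_{22}-\partial_{12}\partial_{21})^2Z=0$. For $N=2$, this is a form of Fueter's classical observation that quaternion inversion is biharmonic.

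### 3.2 There Are No Other Identities

Let $\mathcal E$ be the ideal of $R$ generated by the eight-term polynomials.

**Theorem 3.** *For every $N$ and all fixed nonzero $\boldsymbol\alpha,\boldsymbol\omega$, the linear identities of $Z$ are exactly the elements of $\mathcal E$. The same holds for $\log Z$.*

*Proof.* See App. A.1. ∎

In particular, the distinct derivatives of order at most three are linearly independent. Also, no special choice of start and end weights, such as a single start state, creates an extra identity.

**Corollary 1.** *As functions of $\mathbf W$, the derivatives of $Z$ of order $m\ge1$ span a space of dimension*
$$h(N,m)=\sum_{k=0}^{m-1}\binom{m-1}{k}^2\binom{N+m-1-k}{m}^2 .\tag{4}$$
*Those with given margins, having $p$ sources and $q$ targets, span a space of dimension $\binom{p+q-2}{p-1}$, whatever their order.*

*Proof.* See App. A.1. ∎

For fixed $N$, the number $h(N,m)$ is a polynomial in $m$ of degree $2N-2$. For instance, a machine with five states has about $1.8\times10^{12}$ distinct derivatives of order 20, of which about $3.2\times10^9$ are independent. For fixed $m$,
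$$h(N,m)=\binom{2m-2}{m-1}\frac{N^{2m}}{m!^2}+\mathcal O_m(N^{2m-1}),$$
whereas there are about $N^{2m}/m!$ distinct derivatives.

## 4 Computing All Derivatives

In this section, we count the multiplications needed to compute $\nabla Z,\dots,\nabla^mZ$. We review two existing approaches and then determine the asymptotic optimum.

We use the standard nonscalar cost (Bürgisser et al., 1997). A straight-line program receives the entries of $\mathbf W^\star$, and $\boldsymbol\alpha,\boldsymbol\omega$ are constants. Additions and multiplications by real constants are free. Every other multiplication or division costs one. Let $\mu(N,m)$ be the least cost of computing all derivatives of $Z$ of orders $1,\dots,m$. This cost is not a running time, since the outputs must still be written.

### 4.1 $\mathcal O(m\,m!)$ Multiplications per Entry by Summing over Orderings

The algorithm of Zmigrod et al. (2021) applies Theorem 1 to each entry of the tensor. It uses $\mathcal O(m\,m!\,A^mN^{2m})$ multiplications.

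### 4.2 $\mathcal O(m)$ Multiplications per Entry with Dynamic Programming

For a tuple $\vec\tau=\langle i_1\to j_1,\dots,i_m\to j_m\rangle$, let $\partial_{\vec\tau}$ be the corresponding derivative. Let $\vec\tau-t$ be the tuple without its $t$-th member. Grouping the orderings in Theorem 1 by their last transition, as in Held and Karp (1962), gives
$$\partial_{\vec\tau}Z=\sum_t(\partial_{\vec\tau-t}s_{i_t})\,e_{j_t},\qquad \partial_{\vec\tau}s_k=\sum_t(\partial_{\vec\tau-t}s_{i_t})\,W^\star_{j_tk}.\tag{5}$$
It suffices to treat each multiset of transitions once. The method still spends at least one multiplication on each of the $\binom{N^2+m}{m}-1$ distinct outputs.

### 4.3 Our Asymptotically Optimal Count

Let $H(N,m)=\sum_{d=1}^mh(N,d)$.

**Theorem 4.** *Fix nonzero $\boldsymbol\alpha,\boldsymbol\omega$. For all $N,m\ge1$,*
$$H(N,m)\le\mu(N,m)\le3H(N,m),$$
*and $\mu(N,m)=H(N,m)$ when $m\le3$. Moreover, as $N+m\to\infty$ in any manner,*
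$$\mu(N,m)=(1+o(1))\,H(N,m).$$

*Proof.* See App. A.2. ∎

The lower bound is a dimension count. The upper bounds need more than Theorem 3, because each independent derivative is a sum of $m!$ products and must be obtained for about one multiplication.

**Corollary 2.** *In the nonscalar model, the gradient and Hessian together need exactly $N^2+\binom{N^2+1}{2}$ multiplications. For fixed $m$,*
$$\mu(N,m)\sim\binom{2m-2}{m-1}\frac{N^{2m}}{m!^2}.$$
*For fixed $N$, $\mu(N,m)=\Theta(m^{2N-1})$, although there are $\Theta(m^{N^2})$ distinct outputs.*

*Proof.* Substitute (4) into Theorem 4. ∎

## 5 Higher-Order Expectations

In this section, we compute one expectation of high order. Suppose $Z>0$, and draw a trajectory with probability proportional to its weight. Let $n_{ij}$ count its transitions from $i$ to $j$. Differentiating the series for $Z$ term by term gives the **factorial moments**
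$$\mathbb E\Big[\prod_{i,j}n_{ij}(n_{ij}-1)\cdots(n_{ij}-K_{ij}+1)\Big]=\frac{\partial^{\mathbf K}Z}{Z}\prod_{i,j}W_{ij}^{K_{ij}} .$$
We therefore need a single derivative. By Corollary 1, the derivatives with given margins lie in a space whose dimension does not grow with the order. The next lemma shows how they depend on $\mathbf K$: they are linear in its minors.

Let $\Pi(\mathbf r,\mathbf c)$ be the permanent of the matrix obtained from $\mathbf M$ by taking row $i$ exactly $r_i$ times and column $j$ exactly $c_j$ times. Write $\mathbf 1_S$ for an indicator vector and $\mathbf K_{S,T}$ for a submatrix. Empty determinants and permanents equal 1.

**Lemma 2.** *If $\mathbf K\ne\mathbf 0$ has margins $\mathbf r,\mathbf c$, then*
$$\partial^{\mathbf K}Z=\sum_{|S|=|T|}(-1)^{|S|}\det\mathbf K_{S,T}\;\det(\mathbf M-\mathbf s\mathbf e^\top)_{S,T}\;\Pi(\mathbf r-\mathbf 1_S,\mathbf c-\mathbf 1_T),\tag{6}$$
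*where $S$ ranges over sets of sources and $T$ over sets of targets.*

*Proof.* See App. A.3. ∎

Equation (6) is a version with multiplicities of the determinant–permanent formula of Goulden and Jackson (1981) for Hamiltonian circuits. Up to factorials, its permanents are normalizing constants of contingency tables. Goto and Matsumoto (2018) and Tachibana et al. (2019) evaluate such constants by stepping through the margins, and we borrow that idea. We use an elementary recurrence whose state is exactly the list of permanents in (6).

**Theorem 5.** *Suppose $\mathbf K$ has order $m\ge1$. Let $p$ be the smaller and $q$ the larger of its numbers of sources and targets. Given $\mathbf W^\star,\mathbf s,\mathbf e$ for any WFSM, we can compute $\partial^{\mathbf K}Z$ with*
$$\mathcal O\Big(\binom{p+q}{p}p^2q\,m^2\Big)$$
*exact arithmetic operations. Hence $\mathcal O(4^NN^3m^2)$ operations suffice given $\mathbf W$. If the submatrix of $\mathbf M$ on the sources and targets has no zero minor, then $m^2$ improves to $m$.*

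*Proof.* See App. A.4. ∎

**Corollary 3.** *Given $\mathbf W$, the total weight of the trajectories that visit each state $i$ exactly $r_i$ times can be computed with $\mathcal O(4^NN^3m^2)$ exact arithmetic operations, where $m=\sum_ir_i\ge1$.*

*Proof.* Split each state $i$ into an entry copy and an exit copy, joined by a transition of weight $y_i$. The required weight is the coefficient of $\prod_iy_i^{r_i}$ in the new normalization constant. Up to the factor $\prod_i r_i!$, this is a derivative at $\mathbf y=\mathbf 0$ with at most $N$ sources and $N$ targets. ∎

For a bigram model, this is the weight of a bag of $m$ tokens with $N$ distinct words. With every $r_i=1$, it counts weighted Hamiltonian paths, so some exponential dependence on $N$ is to be expected.

The earlier methods for this sum scale worse with the order. Theorem 1 has $m!$ terms, and recursion (5) visits $\prod_{i,j}(K_{ij}+1)$ multisets. Algorithms for Hamiltonian sums under rank restrictions (Barvinok, 1996; Anwar, 2026) are polynomial in $m$, but their exponents grow with the rank. Kowalik et al. (2020) obtain the base 4 for finding the *cheapest* tour with prescribed visit counts. Corollary 3 attains the same base for the *sum* over trajectories, at a cost polynomial in $m$.

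## 6 Conclusion

We classified the linear identities among the derivatives of a dense WFSM: they all come from one rule with eight terms. The classification gives the exact number of independent derivatives, and this number is asymptotically the nonscalar cost of computing them all. We also computed single derivatives with a number of operations that is quadratic in the order and singly exponential in the number of states. Our algorithms rely on cancellation, and we have analyzed them only in exact arithmetic. Their numerical stability, and the identities of machines with a fixed sparse topology, remain open.

## Ethical Concerns

This work is mathematical and uses no data or human subjects.

## A Proofs

### A.1

We first state the classical facts that we use (De Concini et al., 1980; Goodman and Wallach, 2009). The group $\Gamma=\mathrm{GL}_N(\mathbb R)\times\mathrm{GL}_N(\mathbb R)$ acts on $R$ by $f(\mathbf x)\mapsto f(\mathbf P^\top\mathbf x\mathbf Q)$. Let $U$ be its subgroup of pairs of upper unitriangular matrices, and let $R_m$ be the forms of degree $m$.

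Let $\Delta_k$ be the leading $k\times k$ minor of $\mathbf x$. For a partition $\lambda$ with at most $N$ parts, let $\Delta_\lambda$ be the product of the $\Delta_k$ over the column lengths $k$ of $\lambda$. Let $R_\lambda$ be the span of the $\Gamma$-orbit of $\Delta_\lambda$.

- **(F1)** $R_m$ is the direct sum of the $R_\lambda$ with $|\lambda|=m$ (the Cauchy decomposition).
- **(F2)** The elements of $R_\lambda$ fixed by $U$ are the multiples of $\Delta_\lambda$.
- **(F3)** $R_\lambda$ is graded by margins. Its part with margins $\mathbf r,\mathbf c$ has dimension equal to the number of pairs of semistandard tableaux of shape $\lambda$ with contents $\mathbf r$ and $\mathbf c$.
- **(F4)** $R_{(1^k)}$ is spanned by the $k\times k$ minors, and $R_1R_{(1^k)}\subseteq R_{(1^{k+1})}\oplus R_{(2,1^{k-1})}$ (Pieri's rule). A component with more than $N$ parts is zero.

A partition is a **hook** if at most one of its columns has length above 1. For a nonempty hook, $\Delta_\lambda=x_{11}^b\Delta_k$ with $b\ge0$ and $k\ge1$. Let $\mathcal H_m\subseteq R_m$ be the sum of the hook components, and let $\mathcal N\subseteq R$ be the sum of all non-hook components. Steps 1 and 3 below are special cases of the theory of De Concini et al. (1980), and we include direct proofs.

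**Theorem 3.** *For fixed nonzero $\boldsymbol\alpha,\boldsymbol\omega$, the linear identities of $Z$, and those of $\log Z$, are exactly the elements of $\mathcal E$.*

*Proof.* *Step 1: $\mathcal N\subseteq\mathcal E$.* In (2), replace each $x_{i_tj_u}$ by $\mathbf a_t^\top\mathbf x\mathbf b_u$. The result is linear in each of the eight vectors $\mathbf a_t,\mathbf b_u$, so it is a combination of eight-term polynomials. Thus $\mathcal E$ is stable under $\Gamma$.

If $\lambda$ is not a hook, then $\Delta_\lambda$ is divisible by some $\Delta_k\Delta_l$ with $k,l\ge2$. By Laplace expansion, each of these factors lies in the ideal of the $2\times2$ minors on rows 1 and 2. By (3), a product of two such minors lies in $\mathcal E$. Hence $\Delta_\lambda\in\mathcal E$, and so $R_\lambda\subseteq\mathcal E$.

*Step 2: the identities of $L$.* For $d\ge1$, define a linear map $\Phi:R_d\to R_d$ by $f(\partial)L=(\Phi f)(\mathbf M)$. This is well defined by (1), because $\mathbf M$ ranges over an open set. By (1) and multilinearity,
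$$\Phi\Big(\prod_t\mathbf a_t^\top\mathbf x\mathbf b_t\Big)=\sum_\gamma\prod_t\mathbf a_{\gamma(t)}^\top\mathbf x\mathbf b_t ,$$
so $\Phi$ commutes with $\Gamma$.

Permuting the rows of a determinant by a $k$-cycle multiplies it by $(-1)^{k-1}$. Hence $\Phi\Delta_k=(-1)^{k-1}(k-1)!\,\Delta_k$. Next, $\partial_{11}$ sends row $a$ of $\mathbf M$ to $M_{a1}$ times row 1. It follows that $\partial_{11}\Delta_k(\mathbf M)=M_{11}\Delta_k(\mathbf M)$ and $\partial_{11}M_{11}=M_{11}^2$. Induction on $b$ now gives
$$\Phi(x_{11}^b\Delta_k)=(-1)^{k-1}(k-1)!\,b!\;x_{11}^b\Delta_k .$$
So $\Phi$ is a nonzero scalar on each hook component. By Theorem 2, it vanishes on $\mathcal E$, which contains $\mathcal N$. With (F1), we conclude that
$$\ker\Phi=\mathcal E=\mathcal N,\qquad\Phi(R_d)=\mathcal H_d .\tag{7}$$

*Step 3: from $L$ to $Z$.* Let $\ell=\boldsymbol\omega^\top\mathbf x\boldsymbol\alpha$, so that $Z=\ell(\partial)L$. By (7), $f$ is an identity of $Z$ exactly when $\ell f\in\mathcal E$. We must show that this forces $f\in\mathcal E$.

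Since $\boldsymbol\alpha$ and $\boldsymbol\omega$ are nonzero, $\ell$ lies in the $\Gamma$-orbit of $x_{11}$, so we may take $\ell=x_{11}$. As $\mathcal E$ is a graded ideal, it suffices to show that each space
$$B_m=\{f\in\mathcal H_m:x_{11}f\in\mathcal E\}$$
is zero. This is clear for $m=0$.

For $m\ge1$, the group $U$ fixes $x_{11}$ and therefore preserves $B_m$. It acts by unipotent maps. By Kolchin's theorem, a group of unipotent maps on a nonzero finite-dimensional space fixes a nonzero vector. By (F2), such a vector in $B_m$ has the form $f=\sum_k\beta_k\,x_{11}^{m-k}\Delta_k$. But then $x_{11}f$ is a nonzero element of $\mathcal H_{m+1}$, which meets $\mathcal E$ only in zero. Hence $B_m=0$.

*Step 4: $\log Z$.* Lemma 1 gives $D\log Z=Z$. So every identity of $\log Z$ is an identity of $Z$ and lies in $\mathcal E$. The converse is Theorem 2. ∎

*Proof of Corollary 1.* By Theorem 3 and (7), the map $f\mapsto f(\partial)Z$ identifies $\mathcal H_m$ with the span of the derivatives of order $m$. This identification respects margins.

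Consider a tableau of shape $(m-k,1^k)$ whose given content uses $p$ distinct letters. Its corner holds the smallest letter. The cells below the corner hold any $k$ of the other letters, and this choice determines the tableau. By (F3), the dimension for given margins is
$$\sum_k\binom{p-1}{k}\binom{q-1}{k}=\binom{p+q-2}{p-1}.$$
Summing over all contents, the number of tableaux of this shape is
$$\sum_p\binom Np\binom{m-1}{p-1}\binom{p-1}{k}=\binom{m-1}{k}\binom{N+m-1-k}{m}.$$
Squaring and summing over $k$ gives (4). ∎

### A.2

**Theorem 4.** *We have $H\le\mu\le3H$, with $\mu=H$ for $m\le3$, and $\mu/H\to1$ as $N+m\to\infty$.*

*Proof.* We identify each polynomial in $R$ with its value at $\mathbf M$. By (7) and $Z=DL$, the derivatives of $Z$ of order $d$ span $D\mathcal H_d$, and $D\mathcal H_d\subseteq\mathcal H_{d+1}$.

Call a space *available* once the program has computed a spanning set, after which all its elements are free. The space $\mathcal H_1=R_1$ is available at the start. The products $s_ie_j$ make $D\mathcal H_1$ available at cost $N^2=h(N,1)$.

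*Lower bound.* Every output is an affine combination of the inputs and the results of the counted operations. Derivatives of order $d$ are forms of degree $d+1\ge2$ in the inputs. Modulo affine functions, the outputs therefore span a space of dimension $H(N,m)$. Hence $\mu\ge H$.

*Orders up to three.* For $d\in\{2,3\}$, the space $\mathcal H_d=R_d$ has a basis of powers $u^d$ of linear forms. Once $D\mathcal H_{d-1}$ is available, each $D(u^d)=\frac d{d-1}\,u\,D(u^{d-1})$ costs one multiplication. Thus $\mu=H$ for $m\le3$.

*A basis of products.* For $d\ge2$, we claim that $\mathcal H_d$ has a basis of products $uv$ with $u\in\mathcal H_1$ and $v\in\mathcal H_{d-1}$. A hook component with $b\ge1$ is spanned by the orbit of $x_{11}\cdot x_{11}^{b-1}\Delta_k$, which consists of such products. The remaining component is spanned by the $d\times d$ minors. Each of these is a signed sum of products of an entry and a minor of size $d-1$, and those products lie in $\mathcal H_d$ by (F4). So the products of the required form that lie in $\mathcal H_d$ span it, which proves the claim.

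For each basis product of degree $d=2,\dots,m$, compute $uv$, $u\,Dv$ and $v\,Du$. This makes $\mathcal H_d$ and $D\mathcal H_d$ available in turn, so $\mu\le3H$.

It remains to prove the limit. Every sequence with $N+m\to\infty$ has a subsequence on which $N$ is constant, or $m$ is constant, or both tend to infinity. It therefore suffices to treat these three cases. None of the bounds below depends on $\boldsymbol\alpha$ or $\boldsymbol\omega$.

*Case 1: $N$ is fixed.* Compute only the basis products $uv$, up to degree $m+1$. Since $D\mathcal H_d\subseteq\mathcal H_{d+1}$, we get $\mu(N,m)\le H(N,m+1)$. As $H(N,m)$ is a nonzero polynomial in $m$, the ratio $\mu/H$ tends to 1.

*Case 2: $m$ is fixed.* We use the cross-term device of Winograd (1968) and Solomonik and Demmel (2021). With (5), tabulate all derivatives of $\mathbf s$ and $Z$ of order below $m$, at cost $\mathcal O_m(N^{2m-1})$. For an $m$-tuple $\vec\tau$, put $F_t=\partial_{\vec\tau-t}s_{i_t}$. Then
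$$\partial_{\vec\tau}Z=\Big(\sum_tF_t\Big)\Big(\sum_ue_{j_u}\Big)-\sum_{t\ne u}F_t\,e_{j_u}.$$
A cross term $F_te_{j_u}$ does not involve the index $j_t$, so it is determined by $2m-1$ states. All cross terms can thus be tabulated at cost $\mathcal O_m(N^{2m-1})$. Each derivative of order $m$ then costs one multiplication, and we compute only $h(N,m)$ of them that form a basis. Hence $\mu\le H+\mathcal O_m(N^{2m-1})$, while $H=\Theta_m(N^{2m})$.

*Case 3: $n=\min(N,m)\to\infty$.* We prepare two tables.

For the first table, take $k=1,\dots,m-1$ in turn. Compute $uv$, $u\,Dv$ and $v\,Du$ for every entry $u$ and every $k\times k$ minor $v$. By Laplace expansion, this supplies the minors of the next size and their images under $D$. The cost is
$$C_1=3N^2\sum_{k=1}^{m-1}\binom Nk^2 .$$

For the second table, make $R_{(j)}$ available for $j\le m$. This space has a basis of powers $u^j=u\cdot u^{j-1}$ with $u$ in the orbit of $x_{11}$. The cost is therefore at most
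$$C_2=\sum_{j=1}^m\binom{N+j-1}{j}^2 .$$

The first table already covers $DR_\lambda$ for the hooks with $b=0$. Any other hook component has a basis of elements $u^bv$, with $u$ in the orbit of $x_{11}$ and $v\in R_{(1^k)}$. We have
$$D(u^bv)=u^{b-1}\cdot(u\,Dv+b\,v\,Du).$$
The first factor is available from the second table. The second factor is available from the first table, by bilinearity. Each basis element thus costs at most one multiplication, and $\mu\le H+C_1+C_2$.

To bound $C_1$, drop the last term of (4) at order $k+1$. This gives
$$h(N,k+1)\ge\Big(\binom{2k}{k}-1\Big)\binom{N+1}{k+1}^2\ge\frac{\binom{2k}{k}-1}{(k+1)^2}\,N^2\binom Nk^2 .$$
Each term of (4) is nondecreasing in the order, so $h(N,k+1)\le H/(m-k)\le(k+1)H/m$. Therefore
$$C_1\le\frac{3H}{m}\sum_{k\ge1}\frac{(k+1)^3}{\binom{2k}{k}-1}=\mathcal O(H/m).$$

To bound $C_2$, keep only the term $k=1$ of (4):
$$h(N,j)\ge\Big(\frac{(j-1)(N-1)}{N+j-1}\Big)^2\binom{N+j-1}{j}^2 .$$
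For $j\ge m/2$ and $n\ge4$, the fraction is at least $n/16$. The terms of $C_2$ are nondecreasing, so those with $j\ge m/2$ make up at least half of it. Thus $C_2=\mathcal O(H/n^2)$, and $\mu/H\to1$. ∎

### A.3

**Lemma 2.** *Equation (6) holds for every $\mathbf K\ne\mathbf 0$.*

*Proof.* Put $\mathbf M'=\mathbf M-\mathbf s\mathbf e^\top$. For a small matrix $\mathbf X$, the resolvent identity and the matrix determinant lemma give
$$1+Z(\mathbf W+\mathbf X)-Z(\mathbf W)=1+\mathbf s^\top(\mathbf I-\mathbf X\mathbf W^\star)^{-1}\mathbf X\mathbf e=\det(\mathbf I-\mathbf X\mathbf M'^\top)\,G(\mathbf X),$$
where
$$G(\mathbf X)=\det(\mathbf I-\mathbf X\mathbf W^\star)^{-1}=\exp\big(L(\mathbf W+\mathbf X)-L(\mathbf W)\big).$$
By the Cauchy–Binet formula,
$$\det(\mathbf I-\mathbf X\mathbf M'^\top)=\sum_{|S|=|T|}(-1)^{|S|}\det\mathbf X_{S,T}\det\mathbf M'_{S,T}.$$

A derivative of $G$ at $\mathbf 0$ is a sum, over set partitions, of products of derivatives of $L$. By (1), each block contributes a sum over cycles, so the total is a sum over all permutations. Hence a derivative of $G$ at $\mathbf 0$ equals $\Pi$ evaluated at its margins. This is MacMahon's master theorem.

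Now consider the monomial $\prod_{i\in S}X_{i\pi(i)}$ of $\det\mathbf X_{S,T}$, for a bijection $\pi:S\to T$. Applying $\partial^{\mathbf K}$ at $\mathbf 0$ to its product with $G$ gives
$$\Big(\prod_{i\in S}K_{i\pi(i)}\Big)\,\Pi(\mathbf r-\mathbf 1_S,\mathbf c-\mathbf 1_T),$$
read as zero if some $K_{i\pi(i)}=0$. The permanent does not depend on $\pi$. The signed sum over $\pi$ therefore produces $\det\mathbf K_{S,T}$, which proves (6). ∎

### A.4

**Theorem 5.** *Given $\mathbf W^\star,\mathbf s,\mathbf e$, we can compute $\partial^{\mathbf K}Z$ with $\mathcal O\big(\binom{p+q}{p}p^2q\,m^2\big)$ exact arithmetic operations. One factor $m$ is saved if the submatrix of $\mathbf M$ on the sources and targets has no zero minor.*

*Proof.* Restrict all matrices in (6) to the sources and targets. The right-hand side is unchanged if we transpose them all, so we may assume that they are $p\times q$. The determinants cost $\mathcal O(p^3)$ for each of the $\binom{p+q}{p}$ terms. It remains to find the permanents.

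For $\boldsymbol\rho\in\mathbb N^p$ and $\boldsymbol\kappa\in\mathbb N^q$, define the **window** at $(\boldsymbol\rho,\boldsymbol\kappa)$ to be the table of values $\Pi(\boldsymbol\rho-\mathbf 1_S,\boldsymbol\kappa-\mathbf 1_T)$. It is indexed by the pairs $(S,T)$ for which both arguments are nonnegative and have equal sums. The window at $(\mathbf 0,\mathbf 0)$ is the single value 1. We need the window at $(\mathbf r,\mathbf c)$.

*No zero minors.* Suppose that we know the window at $(\boldsymbol\rho,\boldsymbol\kappa)$, where the sums satisfy $|\boldsymbol\rho|\ge|\boldsymbol\kappa|-1$. We compute entry $(S,T)$ of the window at $(\boldsymbol\rho+\mathbf 1_i,\boldsymbol\kappa)$.

If $i\in S$, it is the old entry $(S\setminus\{i\},T)$. Otherwise, put $\boldsymbol\rho'=\boldsymbol\rho-\mathbf 1_S$ and $\boldsymbol\kappa'=\boldsymbol\kappa-\mathbf 1_T$, and define
$$\xi_j=\kappa'_j\,\Pi(\boldsymbol\rho',\boldsymbol\kappa'-\mathbf 1_j),\qquad\eta_k=\Pi(\boldsymbol\rho'+\mathbf 1_k,\boldsymbol\kappa'),$$
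with $\xi_j=0$ if $\kappa'_j=0$. Expanding each $\eta_k$ along its added row gives $\boldsymbol\eta=\mathbf M\boldsymbol\xi$. The entry we want is $\eta_i$, and we find it as follows.

1. For $j\notin T$ with $\kappa'_j>0$, obtain $\xi_j$ from the old entry $(S,T\cup\{j\})$.
2. For $k\in S$, read $\eta_k$ from the old entry $(S\setminus\{k\},T)$.
3. Choose $|T|$ of the equations indexed by $S$. This is possible because $|S|-|T|=|\boldsymbol\rho|+1-|\boldsymbol\kappa|\ge0$.
4. Solve these equations for $(\xi_j)_{j\in T}$. Their determinant is a minor of $\mathbf M$, so it is nonzero.
5. Return $(\mathbf M\boldsymbol\xi)_i$.

This costs $\mathcal O(p^3+pq)=\mathcal O(p^2q)$ per entry. The transposed procedure increments $\boldsymbol\kappa$ at the same cost whenever $|\boldsymbol\kappa|\ge|\boldsymbol\rho|-1$.

Alternating row and column increments satisfies both conditions and reaches $(\mathbf r,\mathbf c)$ in $2m$ steps. The windows have at most $\binom{p+q}{p-1}$ entries after a row increment and at most $\binom{p+q}{p}$ after a column increment. Since $p\le q$, the total cost is $\mathcal O\big(\binom{p+q}{p}p^2q\,m\big)$.

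*Arbitrary weights.* Let $\mathbf C$ be the $p\times q$ matrix with $C_{ij}=i^j$. Its minors are generalized Vandermonde determinants with distinct positive nodes, so they are nonzero integers. Put $\beta=p^q$ and $\theta=1+\sum_{i,j}M_{ij}$, and recall that $\mathbf M$ is nonnegative. For $t\ge\theta$, a $k\times k$ minor of $\mathbf C+\mathbf M/t$ differs from that of $\mathbf C$ by at most
$$k!\,\big((\beta+\theta/t)^k-\beta^k\big)\le k!\,(2\beta)^k\,\theta/t .$$
Hence $\mathbf M+t\mathbf C$ has no zero minor when $t>\theta\,p!\,(2\beta)^p$.

Replace $\mathbf M$ by $\mathbf M+t\mathbf C$ in the permanents of (6), leaving the determinants unchanged. The sum becomes a polynomial in $t$ of degree at most $m$. Evaluate it at $m+1$ values above the threshold by the procedure just given, and interpolate to $t=0$. This multiplies the cost by $\mathcal O(m)$. ∎
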